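# Sharp Limits of Hypergraph Global Testing with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether an $m$-uniform hypergraph on $n$ nodes ($m\ge3$) has one community or several. For a fixed number $K$ of communities, Jin, Ke and Liang showed that a single spectral quantity $\ell$ decides this problem up to a factor $\log^{1.1}(n)$. We determine how far this description extends when $K$ grows, assuming comparable degree parameters and a bounded community tensor.

Suppose each node splits its weight equally among at most $t$ communities and the membership matrix has small leverage. Let $\kappa=t\log(eK/t)$. If $tK\le n$ and an explicit density condition holds, the minimax detection boundary is
$$\ell\asymp\min\big\{\kappa+\sqrt{\kappa K^{m-1}/n},\ n^{(m-2)/2}\big\}.$$
The case $t=K$ covers arbitrary mixed memberships. For $m=3$ and $K\le\sqrt n$, the boundary is $\log K$ for block models and $K$ for mixed memberships, whereas for networks $\ell\to\infty$ suffices for every $K$.

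We also study degree-matched models with well-conditioned random memberships and $K\log K=o(n)$. Every such model with $K\ell\to0$ is indistinguishable from a null, and an example shows that this condition cannot be relaxed.

## 1 Introduction

Global testing asks whether a hypergraph has any community structure. The alternative hypothesis only says that there is more than one community, and a large co-authorship hypergraph may have thousands of overlapping ones. We study how the number of communities, and their overlap, affect the limits of testing.

Let $\mathcal A$ be the adjacency tensor of an $m$-uniform hypergraph on $n$ nodes. For an order-$m$ tensor $\mathcal P$, write $[\mathcal P;b_1,\dots,b_m]=\sum\mathcal P_{k_1\cdots k_m}b_1(k_1)\cdots b_m(k_m)$. In the *Degree-Corrected Mixed-Membership* (DCMM) model of [7], each set of $m$ distinct nodes is a hyperedge, independently, with probability
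$$\mathcal Q_{i_1\cdots i_m}=\theta_{i_1}\cdots\theta_{i_m}[\mathcal P;\pi_{i_1},\dots,\pi_{i_m}].\tag{1.1}$$
Here $\theta_i>0$, each $\pi_i$ is a probability vector on the communities, and $\mathcal P$ is symmetric and nonnegative. For identifiability, $\mathcal P$ has unit diagonal and its matricization $P$ (first index against the rest) has full row rank. If every $\pi_i$ is a basis vector, we have the *Degree-Corrected Block Model* (DCBM). The null has one community, so that $\mathcal Q=\theta^{\otimes m}$.

Write $\Theta=\mathrm{diag}(\theta)$ and $\Pi=[\pi_1,\dots,\pi_n]'$. For a sparsity level $p\le1/2$ and a constant $C_0\ge2$, we assume
$$C_0^{-1}\le\theta_i/p^{1/m}\le C_0,\qquad\max\mathcal P_{k_1\cdots k_m}\le C_0.\tag{1.2}$$
Only $m$ and $C_0$ are fixed as $n\to\infty$. The generic constants $c,C>0$ depend only on them.

**Definition 1.1.** *Let $Q$ be the $n\times n^{m-1}$ matricization of the tensor (1.1), including entries with repeated indices, and let $\sigma_2(Q)$ be its second singular value. The signal strength is $\ell=\sigma_2(Q)^2/(np)$.*

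Jin, Ke and Liang [7] use $\ell_m=\|\theta\|_1^{m-2}\|\theta\|^2\sigma_2(P)^2$. In a balanced DCBM with $K$ communities, $\ell\asymp\ell_m/K^m$, so the two quantities are equivalent for fixed $K$. We use $\ell$ because it is unchanged when a community is split into identical copies. For $m=2$ it corresponds to the ratio $\lambda_2^2/\lambda_1$ that governs network testing [8].

For fixed $K$, it is shown in [7] that every degree-matched alternative with $\ell_m\to0$ can be paired with an indistinguishable null. This is the *Region of Impossibility*. For a balanced DCBM with comparable $\theta_i$, a test succeeds when $\ell_m\gg\log^{1.1}(n)$. This is the *Region of Possibility*. The authors remark that the tightness extends to DCMM. It is natural to ask whether a logarithm is needed, whether mixed memberships have a cost, and how the two regions move with $K$.

Other work on hypergraph testing [19] and on Kesten–Stigum thresholds [3, 6, 15] also keeps $K$ fixed. For networks, Banks et al. [2], building on [1], found the threshold $\ell\asymp(\log K)/K$ for the symmetric block model with bounded contrast and a large constant $K$. That result concerns one family of alternatives. The entropy $n\log K$ is familiar from estimation in block models [5, 18], and detection of a single tensor cluster is treated in [12]. Zheng and Wang [20] give a variational formula for detection radii with Gaussian noise and a simple null. To our knowledge, the minimax boundary for growing $K$ in model (1.1) has not been determined.

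**Our contributions.** We find the optimal dependence on $K$ in both regions, for $m\ge3$ and under (1.2).

First, we prove the minimax lower bound in the abstract when $tK\le n$ and the density condition (2.5) holds (Theorem 2.1). The boundary is always at least of order $\log K$. So a logarithmic factor is unavoidable once $K$ is a power of $n$.

Second, we give a test that attains this bound for all $K$, $t$ and $p$, under a leverage condition (Theorem 2.2). For fixed $K$, this removes the logarithm in [7] and allows mixed memberships.

Last, for well-conditioned random memberships and $K\log K=o(n)$, we show that the Region of Impossibility contains all degree-matched models with $K\ell\to0$. It does not contain all those with $K\ell\to\infty$, however slow the divergence (Theorems 3.1 and 3.2).

Thus the single threshold of the fixed-$K$ theory separates into two thresholds as $K$ grows.

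## 2 Sharp Minimax Lower Bounds for Many Communities

Let $2\le K\le n$ and $1\le t\le K$. For $t<K$, let $\mathcal V_{K,t}$ consist of the probability vectors in $\mathbb R^K$ that are uniform on a set of at most $t$ coordinates. Let $\mathcal V_{K,K}$ be the whole simplex. So $t=1$ is DCBM and $t=K$ is DCMM.

We write $P_V$ for the orthogonal projection onto a subspace $V$, and impose the leverage condition
$$\max_i\,(P_{\mathrm{col}(\Pi)})_{ii}\le h_0:=(10mC_0)^{-4}.\tag{2.1}$$
For DCBM, this says that each nonempty community has at least $1/h_0$ nodes, a constant.

Let $\mathcal H_0$ be the class of nulls satisfying (1.2). For $a>0$, let $\mathcal H_1(K,t,a)$ be the class of models with at most $K$ communities that satisfy (1.2), (2.1), $\pi_i\in\mathcal V_{K,t}$ (after padding with zeros) and $\ell\ge a$. Define
$$\mathrm{Risk}(K,t,a)=\inf_\phi\Big\{\sup_{\mathcal H_0}\mathbb P(\phi=1)+\sup_{\mathcal H_1(K,t,a)}\mathbb P(\phi=0)\Big\},$$
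$$\kappa=t\log(eK/t),\qquad\ell^*=\min\big\{\kappa+\sqrt{\kappa K^{m-1}/n},\ n^{(m-2)/2}\big\}.\tag{2.2}$$

### 2.1 The least favorable configuration

We place a sign vector in the first mode and a tensor of high rank in the other modes. The matricization of this perturbation has rank one, so its full energy counts towards $\sigma_2(Q)$. A test must still cope with the unknown memberships in the other modes. This construction needs $m\ge3$.

Let $b=\lceil1/h_0\rceil$ and $N=\lfloor n/(mb)\rfloor-1$. Form $m$ disjoint *parts*, each made of $N$ *groups* of $b$ nodes. The remaining nodes form one neutral community.

Part $j$ has integer parameters $(t_j,g_j)$, with $(t_1,g_1)=(1,1)$. Put $k_j=t_jg_j$ and $D=k_1\cdots k_m$. The communities of part $j$ are labeled $(j,c,\tau)$, where $1\le c\le k_j$ and $\tau=\pm1$.

Let $\mathcal Z(t,g)$ be the law of the concatenation of $t$ independent vectors, each uniform on $\{\pm\sqrt g\,e_1,\dots,\pm\sqrt g\,e_g\}$. These are the sparse sign vectors of [9]. Draw independent $N\times k_j$ matrices $Z_j$ with iid rows from $\mathcal Z(t_j,g_j)$. If row $i$ of $Z_j$ is $z$, then every node in group $i$ of part $j$ has the uniform membership on $\{(j,c,\mathrm{sign}\,z(c)):z(c)\neq0\}$.

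Some directions of $Z_j$ may be overloaded, and we remove them. Let $\Gamma_j$ project onto the eigenvectors of $Z_j'Z_j$ with eigenvalue at most $2N$, and put $Y_j=Z_j\Gamma_j/\sqrt N$. Then
$$\|Y_j\|^2\le2,\qquad\|Y_j\|_F^2\le k_j.\tag{2.3}$$

Let $W$ be an independent $k_1\times\cdots\times k_m$ array of iid random signs, and let $W^\Gamma=(\otimes_j\Gamma_j)W$. On the communities $(1,c_1,\tau_1),\dots,(m,c_m,\tau_m)$, taken in any order, set
$$\mathcal P=1+\epsilon\,\tau_1\cdots\tau_m\,W^\Gamma_{c_1\cdots c_m},\qquad\text{where}\quad\epsilon^2=\frac{s\,t_1\cdots t_m}{pN^m},\quad s=100na.$$
All other entries of $\mathcal P$ are $1$, and $\theta_i=p^{1/m}$. For one node from group $i_j$ of each part $j$, this gives
$$\mathcal Q=p+\sqrt{ps}\,\Delta_{i_1\cdots i_m},\qquad\Delta=D^{-1/2}(\otimes_jY_j)W.\tag{2.4}$$
For tuples that do not meet every part, $\mathcal Q=p$. The random signs match the expected degrees to those of the null $\mathcal Q\equiv p$, following the degree matching principle of [7].

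### 2.2 The minimax lower bound

**Theorem 2.1** (Minimax lower bound). *Fix $m\ge3$. Suppose $tK\le n$ and*
$$n^{m-1}p\ \ge\ \begin{cases}\ell^*,&t=1,\\ t^{m-1}\log(K)\,\ell^*,&t>1.\end{cases}\tag{2.5}$$
*If $a/\ell^*\to0$, then $\mathrm{Risk}(K,t,a)\to1$.*

Since $\ell\le Cn^{m-1}p$ always holds, the first line of (2.5) only asks that the hypergraph be dense enough for $\ell$ to reach the order of $\ell^*$. Both lines hold if $p\ge n^{-1/2}\log n$.

The condition $tK\le n$ covers DCBM for all $K$, and DCMM for $K\le\sqrt n$. For $m=3$, the DCMM boundary has already reached its maximal order at $K=\sqrt n$. Since the classes increase with $K$, all larger $K$ are then covered as well. Together with Theorem 2.2 below, we obtain the following boundaries.

**Example 1** ($m=3$, $p\ge n^{-1/2}\log n$).

| Model | Range of $K$ | Order of the boundary |
|---|---|---|
| DCBM | $2\le K\le\sqrt{n\log n}$ | $\log K$ |
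| DCBM | $\sqrt{n\log n}\le K\le n/\sqrt{\log n}$ | $K\sqrt{(\log n)/n}$ |
| DCBM | $n/\sqrt{\log n}\le K\le n$ | $\sqrt n$ |
| DCMM | $2\le K\le n$ | $\min\{K,\sqrt n\}$ |

In this example, $\ell\gg\log^{1.1}(n)$ guarantees detectability in DCBM exactly when $K=O(\sqrt n\log^{0.6}n)$. In DCMM it does so exactly when $K=O(\log^{1.1}n)$.

### 2.3 Tightness of the lower bound

Our test learns a two-dimensional space from one block of $\mathcal A$. On an independent block, it then checks whether a null can explain the data along that space. It may use $(p,K,t)$, but not $\theta$, $\Pi$ or $\mathcal P$.

We need a finite family $\mathfrak W$ of subspaces of $\mathbb R^n$ with the following property. For each alternative, some $\mathcal W\in\mathfrak W$ satisfies
$$\mathrm{dist}(u,\mathcal W)\le\delta\|u\|\quad\text{for all }u\in\mathrm{col}(\Theta\Pi),\qquad\delta=1/(4\sqrt{m+1}).\tag{2.6}$$
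There are two choices, and we use the one corresponding to the smaller term in (2.2).

- *First term.* If $t<K$, take all spaces $\mathrm{col}(\bar\Theta\Pi)$, where the rows of $\Pi$ lie in $\mathcal V_{K,t}$ and the $\bar\theta_i$ lie on a geometric grid of ratio $1+\delta$ covering the range in (1.2). If $t=K$, take the column spaces of a $\delta$-net of the operator-norm unit ball of $\mathbb R^{n\times K}$. Set $(L,d)=(n\kappa,K^{m-1})$.
- *Second term.* Take $\mathfrak W=\{\mathbb R^n\}$ and $(L,d)=(n,n^{m-1})$.

We have $\sum_{j\le t}\binom Kj\le e^\kappa$, and the unit ball of a $q$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^q$. Hence in both cases
$$|\mathfrak W|\le e^{CL},\qquad L+\sqrt{Ld}\le2n\ell^*.\tag{2.7}$$

For each partition $S=(S_0,\dots,S_m)$ of the nodes, let $A_0$ and $A_1$ be the submatrices of the matricization of $\mathcal A$ with rows $S_0$ and $S_1$, respectively, and columns $S_2\times\cdots\times S_m$. Let $X$ range over the column spaces of a $1/4$-net of the operator-norm unit ball of $\mathbb R^{S_0\times2}$. For each $(S,X,\mathcal W)$, put
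$$V=\otimes_{j=2}^m(\mathcal W|_{S_j}),\qquad E=\{P_VA_0'x:x\in X\},$$
where $|_{S_j}$ denotes restriction of coordinates. Let $T$ range over a $1/2$-net of the Frobenius unit sphere of $\mathbb R^{S_1}\otimes E$, chosen as a function of $E$. All nets have the sizes stated above. Obtain $\bar T$ from $T$ by zeroing the entries larger than $\sqrt{p/L}$ in absolute value.

For a null $\theta$, let $Q_1(\theta)$ be the mean of $A_1$. For a large constant $C_1$, we reject when
$$\inf_{\theta\in\mathcal H_0}\ \max_{S,X,\mathcal W,T}\ \big|\langle\bar T,A_1-Q_1(\theta)\rangle\big|>C_1\sqrt{pL}.\tag{2.8}$$

**Theorem 2.2** (Tightness). *Fix $m\ge2$. For any $2\le K\le n$, $1\le t\le K$ and $p\le 1/2$, if $a/\ell^*\to\infty$, then both errors of the test (2.8) tend to $0$, uniformly over $\mathcal H_0$ and $\mathcal H_1(K,t,a)$.*

For $m=2$ we have $\ell^*=1$ for all $K$ and $t$. So the growth of the boundary is specific to hypergraphs.

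**Remark** *(Non-uniform hypergraphs).* With layers of orders $2,\dots,M$ and $M$ fixed, we can run (2.8) on each layer. If every layer satisfies the conditions above, the combined test succeeds whenever $\max_m\ell^{(m)}/\ell^{*(m)}\to\infty$.

## 3 Region of Impossibility for Many Communities

Theorem 2.1 shows that *some* alternatives below $\ell^*$ are undetectable. We now ask when *every* degree-matched alternative is undetectable.

Let $\pi_i\overset{iid}\sim F$, and put $h=\mathbb E\pi_i$ and $G=\mathbb E\pi_i\pi_i'$. Consider the pair
$$\mathcal Q=\theta^{\otimes m},\qquad\mathcal Q^*_{i_1\cdots i_m}=\theta_{i_1}\cdots\theta_{i_m}[\mathcal P^*;\pi_{i_1},\dots,\pi_{i_m}].\tag{3.1}$$
Here $\theta$ satisfies (1.2), $\theta_{\max}^m\le1/2$, the tensor $\mathcal P^*$ is symmetric, and
$$[\mathcal P^*;e_k,h,\dots,h]=1\ \ (1\le k\le K),\qquad0\le\mathcal P^*\le C_0,\qquad G\succeq(C_0K)^{-1}I_K.\tag{3.2}$$
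The first condition is degree matching, and it replaces the unit-diagonal normalization. For DCBM it can always be arranged by tensor scaling [7, Lemma C.1], and the last condition reads $h_k\ge1/(C_0K)$. Define
$$\mu=\sigma_2\big(G^{1/2}P^*(G^{1/2})^{\otimes(m-1)}\big),\qquad\bar\ell=n^{m-1}p\,\mu^2.$$
If $K\log K=o(n)$, then by (A.1) below, all singular values of $\Pi G^{-1/2}$ are of order $\sqrt n$ with probability $1-o(1)$. On that event $\ell\asymp\bar\ell$.

**Theorem 3.1** (Impossibility). *Fix $m\ge3$ and consider the pair (3.1) under (3.2). If $K\log K=o(n)$ and $K\bar\ell\to0$, then the total variation distance between the two models tends to $0$.*

### 3.1 Tightness of the condition

**Example 2.** Let $\theta_i=p^{1/m}$ and let $F$ be uniform on $\{e_1,\dots,e_K\}$. For $0<\epsilon\le m^{-2}$, set
$$\mathcal P^*_{k_1\cdots k_m}=1+\epsilon\sum_{i<j}w(k_i,k_j),\qquad w(k,k')=\mathbb 1\{k=k'\}-1/K.$$
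In this assortative model, a hyperedge is more likely when more pairs of its members share a community. It satisfies (3.2).

**Theorem 3.2** (Tightness). *Fix $m\ge3$ and let $2\le K\le n$. In Example 2, $\mu=\sqrt{m-1}\,\epsilon/K$. If $K\bar\ell\to\infty$, then the total variation distance between this model and any sequence of nulls in $\mathcal H_0$ tends to $1$.*

## 4 Conclusion

Under our conditions, $\ell\ll1/K$ makes every degree-matched alternative undetectable, $\ell\gg\ell^*$ makes every alternative detectable, and neither threshold can be improved. For fixed $K$ the thresholds have the same order. For large $K$ they separate, and for $m=3$ the upper one can be exponentially larger in DCMM than in DCBM.

Several cases remain open. Unlike the fixed-$K$ lower bound of [7], our results do not allow severe degree heterogeneity. Apart from the extension in Example 1, we do not claim matching lower bounds when $tK>n$ or when (2.5) fails. Finally, the test (2.8) uses exhaustive search, and we make no claim about polynomial-time tests.

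# Supplement

## A Preliminary lemmas

We use two published results.

*Matrix Chernoff* [16]. Let $u_1,\dots,u_N\in\mathbb R^k$ be iid, with $\mathbb Eu_iu_i'=I$ and $\|u_i\|^2\le R$. Then
$$\mathbb P\Big(\tfrac12I\preceq N^{-1}\textstyle\sum_iu_iu_i'\preceq2I\Big)\ge1-2ke^{-N/(8R)}.\tag{A.1}$$

*Frame partition* [13, Corollary 1.5]. Suppose $\sum_iu_iu_i'=I$ and $\|u_i\|^2\le\eta$. For every $r$, the indices can be partitioned into $r$ sets $S_j$ such that
$$\big\|\textstyle\sum_{i\in S_j}u_iu_i'\big\|\le(r^{-1/2}+\eta^{1/2})^2\quad\text{for all }j.\tag{A.2}$$

A tilde denotes an independent copy. Consider a null with hyperedge probabilities $q_e$ and a mixture with random probabilities $\mathcal Q_e$. Direct calculation, as in [7], gives
$$1+\chi^2=\mathbb E\prod_e(1+x_e)\le\mathbb E\exp\Big(\sum_ex_e\Big),\qquad x_e=\frac{(\mathcal Q_e-q_e)(\widetilde{\mathcal Q}_e-q_e)}{q_e(1-q_e)}.\tag{A.3}$$

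**Lemma A.1.** *If $z\sim\mathcal Z(t,g)$ and $k=tg$, then $\mathbb Ez=0$, $\mathbb Ezz'=I_k$, $\|z\|^2=k$, and*
$$\mathbb Ee^{\langle v,z\rangle}\le e^{\nu\|v\|^2/2}\ \text{ for all }v,\qquad\nu=Cg/\log(eg).$$

*Proof.* Only the last claim needs proof; it is a bound of Kearns–Saul type [10]. By independence, assume $t=1$. Put $y=\sqrt g\|v\|$. Since $x\mapsto\cosh\sqrt x-1$ is superadditive,
$$\mathbb Ee^{\langle v,z\rangle}\le1+(\cosh y-1)/g.$$
If $y\le\frac12\log(eg)$, the logarithm of the right side is at most $y^2e^y/(2g)\le Cy^2/\log(eg)$. Otherwise it is at most $y\le2y^2/\log(eg)$. ∎

The next lemma is a Hanson–Wright bound in which $\nu$ restricts the range of $\lambda$ but does not enter the conclusion. See [11] for related refinements. The decoupling step is that of [14].

**Lemma A.2.** *Let $Z$ have iid rows $z_i\sim\mathcal Z(t,g)$, with $k,\nu$ as above. If $M$ is a fixed matrix, $\lambda\ge0$ and $\lambda\nu\|M\|^2\le1/16$, then*
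$$\mathbb E\exp(\lambda\|MZ\|_F^2)\le\exp(2\lambda k\|M\|_F^2).$$

*Proof.* Put $H=\lambda M'M$ and $f(Z)=\mathrm{tr}(Z'HZ)$. Let $I$ be a uniformly random set of rows, and let $Z^I$ be $Z$ with the rows in $I$ set to zero. Then
$$f(Z)=k\,\mathrm{tr}H+4\,\mathbb E_I\sum_{i\in I,\,j\notin I}H_{ij}\langle z_i,z_j\rangle.$$
Apply Jensen's inequality, and then Lemma A.1 to the rows in $I$. This gives
$$\mathbb Ee^{f(Z)}\le e^{k\,\mathrm{tr}H}\,\mathbb E\exp(8\nu\|HZ^I\|_F^2)\le e^{k\,\mathrm{tr}H}\,\mathbb Ee^{f(Z^I)/2}.$$
The matrix $Z^I$ is the conditional mean of $Z$ given the rows outside $I$, and $e^{f/2}$ is convex. So the last expectation is at most $\mathbb Ee^{f(Z)/2}\le(\mathbb Ee^{f(Z)})^{1/2}$. Rearranging proves the claim. ∎

The case $t=g=1$ covers vectors of iid signs.

## B Proof of Theorem 2.1

By passing to subsequences, we may assume that the same case below applies for all $n$.

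Suppose first that $K\le2m$. Then $\ell^*\asymp1$ and $a\to0$. Take Example 2 with two communities and $\bar\ell=Ca$, for $C$ large. By (2.5), $\epsilon\to0$. After its diagonal is normalized to $1$, this model lies in $\mathcal H_1(K,t,a)$ with probability $1-o(1)$. The claim follows from Theorem 3.1, whose proof does not use this section. From now on, $K>2m$.

### B.1 Choice of parameters

Let $K_1=\lfloor(K-1)/(2m)\rfloor$, $t_0=\min\{t,K_1\}$ and $g_0=\lfloor K_1/t_0\rfloor$. Then $t_0\asymp t$ and $g_0\asymp K/t$. Note also that
$$\log K\le\kappa\le2\sqrt{tK}\le2\sqrt n.$$
Each part will have parameters $(1,1)$ or $(t_0,g)$, with $g\le g_0$. Put $k=t_0g$. The number of communities is at most $1+2mK_1\le K$.

*Case 1: $K^{m-1}\le n\kappa$.* Parts $2$ and $3$ have parameters $(t_0,g)$ with $g=\lceil g_0/\log(eg_0)\rceil$. The others have $(1,1)$. Then
$$k\kappa\le CtK\le Cn,\qquad k\le Cn^{3/4},\qquad\ell^*\le2\kappa.\tag{B.1}$$

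*Case 2: $K^{m-1}>n\kappa$.* Parts $2,\dots,m$ have parameters $(t_0,g)$ with $g=\min\{g_0,\lceil g_*\rceil\}$, where $g_*=n\kappa^{-1/(m-1)}/t_0$. Since $tK\le n$,
$$g_*\ge\frac n{t\kappa}\ge\frac{K/t}{\log(eK/t)}\ge1.$$
Therefore $D=k^{m-1}\asymp\min\{K^{m-1},n^{m-1}/\kappa\}$. Using $\kappa^2\le4n$ and $m\ge3$, we get
$$cn\kappa\le D\le Cn^{m-1}/\kappa,\qquad(n\ell^*)^2\le Cn\kappa D.\tag{B.2}$$
In this case $K\to\infty$, so $\kappa\to\infty$.

In both cases $k=o(n)$ and $\log(eg)\asymp\log(eK/t)$. Hence the parameter $\nu$ of $\mathcal Z(t_0,g)$ satisfies $\nu\asymp k/\kappa$.

### B.2 The prior is supported on the alternative

We first show that $\epsilon\|W^\Gamma\|_\infty\to0$ in probability. If $t=1$, each $\Gamma_j$ is diagonal, so $\|W^\Gamma\|_\infty\le1$, and $\epsilon\to0$ by (2.5). If $t>1$, then given the $Z_j$, each entry of $W^\Gamma$ is a sum of random signs whose coefficient vector has norm at most $1$. Thus $\|W^\Gamma\|_\infty^2=O_{\mathbb P}(\log K)$, while $\epsilon^2\log K\to0$ by (2.5).

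Next, we show that $\|\Delta\|\to1$ in probability. Replacing an eigenvalue above $2$ by $0$ moves it closer to $1$, so
$$\mathbb E\|Y_j'Y_j-I\|_F^2\le\mathbb E\|Z_j'Z_j/N-I\|_F^2\le k_j^2/N.$$
Let $\Sigma=\otimes_jY_j'Y_j$. Telescoping and (2.3) give $\mathbb E\|\Sigma-I\|_F^2\le CDk/N$. Since $\|\Delta\|^2=W'\Sigma W/D$,
$$\mathbb E\big|\|\Delta\|^2-1\big|\le D^{-1/2}\,\mathbb E\|(\Sigma-I)W\|\le C\sqrt{k/N}\to0.$$

Let $\mathcal E$ be the event that $\epsilon\|W^\Gamma\|_\infty\le1/2$ and $\|\Delta\|\ge1/2$. In Case 1 we make two modifications.

- We add to $\mathcal E$ the requirement $\Gamma_2=\Gamma_3=I$. It has probability $1-o(1)$ by (A.1) and (B.1).
- We view $W$ as a $k\times k$ matrix and condition its law on $\|W\|\le C\sqrt k$. This event has probability at least $1/2$ [17, Theorem 4.4.5], so the preceding convergences remain valid.

In both cases $\mathbb P(\mathcal E)\to1$. Our prior is the construction conditioned on $\mathcal E$.

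On $\mathcal E$, the entries of $\mathcal P$ lie in $[1/2,3/2]$, so (1.2) holds. Each row of $\Pi$ occurs at least $b$ times, so (2.1) holds.

To bound $\ell$ from below, choose one node from each group. Consider the submatrix of $Q$ with rows from parts $1$ and $2$, and with columns from parts $(2,\dots,m)$ and $(1,\dots,1)$. Since $k_1=1$, it equals
$$2pN^{m/2}\,u_0v_0'+\sqrt{ps}\,\|\Delta\|\,u_1v_1'.$$
Here $u_0,v_0$ are constant unit vectors, and $u_1,v_1$ are unit vectors supported on half of the coordinates. So $[u_0,u_1]$ and $[v_0,v_1]$ each have squared smallest singular value at least $1-2^{-1/2}>1/4$. On $\mathcal E$, the second coefficient is the smaller one. Hence $\sigma_2(Q)\ge\sqrt{ps}/8$, and $\ell>a$.

Finally, $P$ may lack full rank. Replace $\mathcal P$ by $(\mathcal P+\eta\mathcal I)/(1+\eta)$, where $\mathcal I$ is the diagonal tensor of ones. The columns indexed by $(c,\dots,c)$ then form an invertible matrix for all small $\eta>0$. The prior has finite support, so we can take $\eta$ small enough to preserve all constraints and to change the mixture by $o(1)$ in total variation. We may therefore compute with $\eta=0$.

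### B.3 The second moment

Take the null $\mathcal Q\equiv p$. By (2.4) and (A.3), it suffices to show that
$$\mathbb E\big[e^{\beta\langle\Delta,\widetilde\Delta\rangle}\mathbb 1_{\mathcal E}\mathbb 1_{\widetilde{\mathcal E}}\big]\le1+o(1),\qquad\beta=\frac{b^ms}{1-p}=o(n\ell^*).\tag{B.3}$$
Put $R_j=Y_j'\widetilde Y_j$ and $\rho=R_1$. The scalar $\rho$ is an average of $N$ iid signs. By Lemma A.2,
$$\mathbb E\exp(\eta_nN\rho^2)=1+o(1)\quad\text{whenever }0\le\eta_n\to0.\tag{B.4}$$

*Case 1.* Let $\Phi=\widetilde Y_2\widetilde W\widetilde Y_3'/k$. By (2.3), $\|\Phi\|\le C/\sqrt k$ and $\|\Phi\|_F\le2$. On $\mathcal E$,
$$\beta\langle\Delta,\widetilde\Delta\rangle=\lambda\langle Z_2,\Phi Z_3W'\rangle,\qquad\lambda=\frac{\beta\rho}{Nk}\prod_{j\ge4}R_j,\qquad|\lambda|\le\frac{\beta|\rho|}{Nk}.$$
Substitute this expression and drop the indicators. Integrating over $Z_2$ by Lemma A.1 leaves at most $\exp(C\nu k\lambda^2\|\Phi Z_3\|_F^2)$.

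Lemma A.2 applies to $Z_3$, because
$$\nu^2k\lambda^2\|\Phi\|^2\le C\nu^2\lambda^2\le C\beta^2/(n\kappa)^2=o(1).$$
It gives the bound $\exp(C\nu k^2\lambda^2)\le\exp(C\nu\beta^2\rho^2/N^2)$. By (B.1), $\nu\beta^2/N^3=o(k\kappa/n)=o(1)$. So (B.4) proves (B.3).

*Case 2.* Drop the indicators. By (B.2), $\beta^2=\eta_nn\kappa D$ with $\eta_n\to0$, and $\beta/D\to0$. Let $M=R_2\otimes\cdots\otimes R_m$. Then $\|M\|\le2^{m-1}$ and $\langle\Delta,\widetilde\Delta\rangle=\rho\,W'M\widetilde W/D$.

Integrating over $W$ leaves at most $\exp\{\beta^2\rho^2\|M\widetilde W\|^2/(2D^2)\}$. Integrating this over $\widetilde W$ by Lemma A.2 leaves at most
$$\exp\big(\beta^2\rho^2\|M\|_F^2/D^2\big)=\exp\Big(\eta_nn\kappa\rho^2\prod_{j=2}^mq_j\Big),\qquad q_j=\|R_j\|_F^2/k\le2.\tag{B.5}$$

We have $Nkq_j\le\|\widetilde Y_j'Z_j\|_F^2$. Condition on $\widetilde Y_j$ and apply Lemma A.2 with $\lambda=1/(32\nu)$. With $\xi=Nk/(32\nu)\asymp n\kappa$ and $q_0=2k/N$, this gives $\mathbb Ee^{\xi q_j}\le e^{\xi q_0}$. Therefore
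$$\mathbb E\exp\{\xi(q_j-q_0)_+\}\le2.\tag{B.6}$$

By telescoping, $\prod_jq_j\le q_0^{m-1}+2^{m-2}\sum_j(q_j-q_0)_+$. Also, $\kappa q_0^{m-1}\le C$ by (B.2). Since $|\rho|\le1$, the exponent in (B.5) is at most
$$C\eta_nN\rho^2+C\eta_n\sum_{j=2}^m\xi(q_j-q_0)_+.$$
These $m$ terms are independent. The first has exponential moment $1+o(1)$ by (B.4). Each of the others has exponential moment at most $2^{C\eta_n}$, by (B.6) and Jensen's inequality. This proves (B.3). ∎

## C Proof of Theorem 2.2

For $\mathfrak W=\{\mathbb R^n\}$, the resulting scale $\sqrt{n\cdot n^{m-1}}$ is the one known from unbalanced bipartite block models [4]. We treat both choices of $\mathfrak W$ together. Write $Q_0=\mathbb EA_0$ and $Q_1=\mathbb EA_1$.

**Step 1: the noise.** Fix $(S,X,\mathcal W)$ and condition on $A_0$. The entries of $A_1$ are independent of each other and of $A_0$, with variances at most $Cp$. We have $\|\bar T\|_F\le1$ and $\|\bar T\|_\infty\le\sqrt{p/L}$. For $C_1\ge1$, Bernstein's inequality gives
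$$\mathbb P\big(|\langle\bar T,A_1-Q_1\rangle|>C_1\sqrt{pL}\big)\le2e^{-cC_1L}.$$
There are at most $e^{CL}$ choices of $(S,X,\mathcal W,T)$. So for large $C_1$, under either hypothesis, with probability $1-o(1)$,
$$\max_{S,X,\mathcal W,T}|\langle\bar T,A_1-Q_1\rangle|\le C_1\sqrt{pL}.\tag{C.1}$$
This controls the Type I error.

**Step 2: a good triple.** Fix an alternative and let $\omega=a/\ell^*\to\infty$. Let the columns of $U$ be an orthonormal basis of $\mathrm{col}(\Theta\Pi)$. By (1.2) and (2.1), the rows of $U$ have squared norm at most $C_0^4h_0=(10m)^{-4}$.

Apply (A.2) with $r=m+1$, and let $U_j$ consist of the rows in $S_j$. Then $\|U_j'U_j\|\le1/(m+1)+0.03/m^2$. Since $\sum_jU_j'U_j=I$, it follows that
$$\|(m+1)U_j'U_j-I\|\le0.1,\qquad0\le j\le m.\tag{C.2}$$
Write $Q=UB(U^{\otimes(m-1)})'$. Then $Q_j=U_jB(U_2\otimes\cdots\otimes U_m)'$ for $j=0,1$. By (C.2),
$$\sigma_2(Q_0)\ge c\,\sigma_2(Q),\qquad\|Q_1\psi\|\ge\tfrac12\|Q_0\psi\|\quad\text{for all }\psi.\tag{C.3}$$

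Choose $\mathcal W$ as in (2.6). By (C.2), every $y\in\mathrm{col}(U_j)$ is within $\|y\|/2$ of $\mathcal W|_{S_j}$. Smallest singular values multiply under tensor products. So $\|P_Vy\|\ge2^{1-m}\|y\|$ for all $y\in\otimes_{j\ge2}\mathrm{col}(U_j)$, a space that contains the rows of $Q_0$. Also, $\dim V\le d$.

Choose $X$ from a net point within $1/4$ of the matrix of the top two left singular vectors of $Q_0$. Then $\dim X=2$, and $\|Q_0'x\|\ge\frac34\sigma_2(Q_0)$ for every unit $x\in X$. Together with (2.7), this shows that
$$u(x):=\|P_VQ_0'x\|\quad\text{satisfies}\quad u(x)^2\ge c\,npa\ge c\,\omega p\big(L+\sqrt{Ld}\big).\tag{C.4}$$

**Step 3: the learned space carries signal.** Let $N_0=A_0-Q_0$ and $V_1=\{P_VQ_0'x:x\in X\}$. For fixed unit vectors $x,y$, we have $\mathbb E(x'N_0y)^2\le Cp$. By Markov's inequality, with probability at least $1-C/\omega$,
$$\|P_XN_0P_V\|_F^2\le\omega pd,\qquad\|P_XN_0P_{V_1}\|_F^2\le\omega p.$$
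On this event, take any unit $x\in X$, and put $\psi=P_VA_0'x$ and $u=u(x)$. For large $n$, (C.4) and $L\ge n$ give
$$\|Q_0\psi\|\ge x'Q_0\psi\ge u^2-u\sqrt{\omega p}\ge u^2/2,\qquad\|\psi\|\le u+\sqrt{\omega pd}.$$
In particular $\psi\ne0$, so $\dim E=2$. By (C.3) and (C.4),
$$\frac{\|Q_1\psi\|}{\|\psi\|}\ge\frac18\min\Big\{u,\frac{u^2}{\sqrt{\omega pd}}\Big\}\ge c\sqrt{\omega pL}.$$
Thus $\sigma_2(Q_1P_E)\ge c\sqrt{\omega pL}$.

**Step 4: no null fits.** Take any $\theta\in\mathcal H_0$ and put $\Xi=Q_1-Q_1(\theta)$. Since $Q_1(\theta)$ has rank one, $\|\Xi P_E\|_F\ge\sigma_2(Q_1P_E)$. So some $T$ in the net satisfies $\langle T,\Xi\rangle\ge c\sqrt{\omega pL}$. The loss from truncation is
$$|\langle T-\bar T,\Xi\rangle|\le\|\Xi\|_\infty\|T\|_F^2\big/\sqrt{p/L}\le C\sqrt{pL}.$$
By (C.1),
$$\langle\bar T,A_1-Q_1(\theta)\rangle\ge(c\sqrt\omega-C-C_1)\sqrt{pL}.$$
The right side does not depend on $\theta$, and it exceeds $C_1\sqrt{pL}$ for large $n$. So the test rejects with probability $1-o(1)$, uniformly over the alternatives. ∎

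## D Proof of Theorem 3.1

**Step 1: whitening.** Put $u_i=G^{-1/2}\pi_i$, $v=G^{1/2}\mathbf 1_K$ and $J=I-vv'$. Since $G\mathbf 1_K=h$,
$$\|v\|=1,\quad v'u_i=1,\quad\mathbb Eu_i=v,\quad\mathbb Eu_iu_i'=I,\quad\|u_i\|^2\le C_0K.$$
Let $\mathcal B=(G^{1/2})^{\otimes m}\mathcal P^*$, with matricization $B$. Then $\sigma_2(B)=\mu$ and $\|B\|_F^2=\mathbb E[\mathcal P^*;\pi_1,\dots,\pi_m]^2\le C_0^2$. Degree matching says that $Bv^{\otimes(m-1)}=v$.

Take a unit $x\perp v$ with $y=B'x\neq0$. Then $y\perp v^{\otimes(m-1)}$. The compression of $B$ to the rows $(v,x)$ and the columns $(v^{\otimes(m-1)},y/\|y\|)$ is triangular, with determinant $\|y\|$. Hence $\|y\|\le\sigma_1(B)\sigma_2(B)$, which shows that $\|JB\|\le C_0\mu$.

Let $\mathcal M=\mathcal B-v^{\otimes m}$. It is symmetric and orthogonal to $v^{\otimes m}$. Therefore $\|\mathcal M\|_F^2\le m\|JB\|_F^2\le CK\mu^2$.

Let $\mathcal M_r$ be the contraction of $\mathcal M$ with $v$ in $m-r$ modes, with matricization $M_r$. Degree matching gives $\mathcal M_0=0$ and $\mathcal M_1=0$. With $H=J+\sqrt K\,vv'$, the bounds above yield, for $r\ge2$,
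$$\|JM_r\|\le C\mu,\qquad\|H^{-1}M_r\|\le C\mu,\qquad\|Hu_i\|^2+\|Hv\|^2\le CK.\tag{D.1}$$

**Step 2: decoupling.** Let $\mathcal E=\{\sum_iu_iu_i'\preceq2nI\}$. By (A.1), $\mathbb P(\mathcal E)\to1$. For a set $e$ of $m$ nodes, write $\theta_e=\prod_{i\in e}\theta_i$ and $u_e=(u_i)_{i\in e}$. By (A.3), it suffices to show that $\mathbb E[e^X\mathbb 1_{\mathcal E}\mathbb 1_{\widetilde{\mathcal E}}]\le1+o(1)$, where
$$X=\sum_e\frac{\theta_e}{1-\theta_e}[\mathcal M;u_e][\mathcal M;\widetilde u_e].$$

As in [7], expand
$$\frac{\theta_e}{1-\theta_e}=\sum_{l\ge1}\theta_{\max}^{ml}\prod_{i\in e}(\theta_i/\theta_{\max})^l.$$
The coefficients $\theta_{\max}^{ml}$ sum to at most $Cp$. Also, a set $e$ meets every block of a uniformly random partition $(S_1,\dots,S_m)$ with probability $m!/m^m$. So $X$ is a convex combination of variables of the form
$$\lambda n^m\big\langle\mathcal M,\ \otimes_{j=1}^m(\alpha_jvv'+R_j)\,\mathcal M\big\rangle,\qquad R_j=\frac1n\sum_{i\in S_j}w_i(u_i\widetilde u_i'-vv').$$
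Here $0\le\lambda\le Cp$, the weights $w_i\in[0,1]$ are deterministic, and $\alpha_j=n^{-1}\sum_{i\in S_j}w_i\le1$.

Expand the tensor product. Terms with fewer than two factors $R_j$ vanish, since $\mathcal M_0$ and $\mathcal M_1$ are zero. On $\mathcal E\cap\widetilde{\mathcal E}$, we have $\|R_j\|\le3$ for all $j$. By Jensen's inequality and relabeling, it suffices to prove, uniformly over $2\le r\le m$, the partition, the weights and $0\le\gamma\le Cpn^{m-1}$, that
$$\mathbb E\big[e^Y\mathbb 1\{\|R_j\|\le3,\ 2\le j\le r\}\big]\le1+o(1),\qquad Y=\gamma n\langle\mathcal M_r,(R_1\otimes\cdots\otimes R_r)\mathcal M_r\rangle.\tag{D.2}$$

**Step 3: integrating one block.** Condition on the nodes outside $S_1$, and suppose the indicator in (D.2) equals $1$. With $T=M_r(R_2\otimes\cdots\otimes R_r)M_r'$,
$$Y=\gamma\sum_{i\in S_1}w_i\,(u_i'T\widetilde u_i-v'Tv).$$
The summands of $Y$ are independent and centered. By (D.1), each is at most $C\gamma K\mu^2\le CK\bar\ell\le1$ in absolute value, for large $n$. Moreover,
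$$\mathrm{Var}(u_i'T\widetilde u_i)=\|T\|_F^2-(v'Tv)^2\le\|JT\|_F^2+\|TJ\|_F^2.$$
By (D.1), the symmetry of $\mathcal M_r$ and $H\succeq I$,
$$\|JT\|_F\le C\mu\|R_2M_r\|_F\le C\mu^2\|R_2H\|_F\le C\mu^2\|HR_2H\|_F.$$
The same bound holds for $\|TJ\|_F$, by transposition. Using $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^Y$ is at most
$$\exp(CK^2\bar\ell^{\,2}\zeta^2),\qquad\zeta=\sqrt n\,\|HR_2H\|_F/K.$$

By (D.1), $nHR_2H$ is a sum of at most $n$ independent centered matrices, each of Frobenius norm at most $CK$. So $\mathbb E\zeta\le C$, and changing one summand changes $\zeta$ by at most $C/\sqrt n$. The bounded differences inequality gives $\mathbb Ee^{c\zeta^2}\le C$. Since $K\bar\ell\to0$, Jensen's inequality bounds the left side of (D.2) by $\exp(CK^2\bar\ell^{\,2})=1+o(1)$. ∎

## E Proof of Theorem 3.2

In the notation of Section D, $w(k,k')=u'Ju^\circ/K$, where $u=\sqrt Ke_k$ and $u^\circ=\sqrt Ke_{k'}$. So for $x\perp v$,
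$$B'x=\frac\epsilon K\sum_{j=1}^{m-1}v^{\otimes(j-1)}\otimes x\otimes v^{\otimes(m-1-j)}.$$
This vector has norm $\sqrt{m-1}\,\epsilon\|x\|/K$. It is orthogonal to $B'v$, and $\|B'v\|\ge1$. Hence $B$ has full row rank and $\mu=\sqrt{m-1}\,\epsilon/K$.

Fix a null $\theta\in\mathcal H_0$ and disjoint node sets $S_1,\dots,S_4$ of size $n_0=\lfloor n/4\rfloor$. For $i\in S_1$, $j\in S_2$ and $r\in\{3,4\}$, let $Y^{(r)}_{ij}$ count the hyperedges made of $i$, $j$ and $m-2$ nodes of $S_r$. Put $q=p\binom{n_0}{m-2}$. Under the null, and under the alternative given the labels, these counts are independent with variances at most $Cq$.

Let $O$ be the projection of $\mathbb R^{S_1}$ onto the orthogonal complement of $\mathbf 1$ and $\theta|_{S_1}$. We use the statistic
$$T=\langle OY^{(3)},OY^{(4)}\rangle.$$
Under the null, $O\,\mathbb EY^{(r)}=0$. So $\mathbb ET=0$ and $\mathrm{Var}(T)\le Cn^2q^2$.

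Under the alternative, let $c_i$ be the label of node $i$, and put $\Omega_{ij}=w(c_i,c_j)$ for $i\in S_1$, $j\in S_2$. The variables $w(c_i,c_j)$, indexed by distinct unordered pairs, are centered and uncorrelated, with variance $v_K=(K-1)/K^2$. Given the labels, the mean of $Y^{(r)}$ is
$$q\,\mathbf 1\mathbf 1'+q\epsilon\,(\Omega+R^{(r)}).$$
Each entry of $R^{(r)}$ is a sum of at most $m^2$ averages of these variables, and each average runs over at least $n_0$ pairs. Since $I-O$ has rank at most two,
$$\mathbb E\|R^{(r)}\|_F^2+\mathbb E\|(I-O)\Omega\|_F^2\le Cnv_K.$$
Also $w^2=(1-2/K)w+v_K$. So $\|\Omega\|_F^2$ has mean $n_0^2v_K\to\infty$ and variance at most $n_0^2v_K$.

It follows that the conditional means of $OY^{(3)}$ and $OY^{(4)}$ have squared norms and inner product all equal to $(1+o_{\mathbb P}(1))\Lambda$, where
$$\Lambda=q^2\epsilon^2n_0^2v_K\asymp nq\cdot K\bar\ell.$$
With probability $1-o(1)$, the conditional variance of $T$ is therefore at most $C(n^2q^2+q\Lambda)$. Since $K\bar\ell\to\infty$, this variance and the null variance are both $o(\Lambda^2)$. By Chebyshev's inequality, the test that rejects when $T>\Lambda/2$ has both errors tending to $0$. ∎
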